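\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}{\widetilde{\nabla}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}

\title{Local Pareto optimality in constrained multiobjective\\ blackbox optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
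Bigeon, Le Digabel and Salomon proved that the feasible refined points of DMulti-MADS, with an extreme or a progressive barrier, are Pareto-Clarke critical when their refining directions are dense. This paper passes from criticality to local optimality. The progressive barrier is widened: all nondominated infeasible points under the threshold are polled, and the threshold tends to zero more slowly than the square of the frame size. Each poll has a bounded number of points and no search step is needed. For twice continuously differentiable problems with linearly independent active constraints, every regular vector of the limit front comes from a feasible refined point that is a strict local Pareto optimum. Near that vector, the limit front coincides with a local Pareto front. For almost every linear perturbation of a smooth problem, the remaining vectors form a closed null subset of the front. No convexity is assumed. An example shows that the two original barriers can stop at a nondegenerate saddle point whatever their poll directions, and that the condition on the threshold is sharp.
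\end{abstract}

{\small\noindent\textbf{Key words.} Multiobjective optimization, derivative-free optimization, progressive barrier, second-order conditions, local Pareto optimality.}

\section{Introduction}

The subject of this paper is the constrained multiobjective problem
\[
MOP:\quad \min_{x\in\Omega} f(x)=(f_1(x),\ldots,f_m(x))^\top,\qquad
\Omega=\{x\in\X: c_j(x)\le 0,\ j\in\J\},
\]
where $\J$ is finite and $\X\subset\R^n$ is a compact box with nonempty interior. The bounds that define $\X$ are \emph{unrelaxable}: no point outside $\X$ is evaluated. The constraints $c_j$ are \emph{relaxable}. A blackbox returns the values of $f$ and of the $c_j$, but no derivatives.

With one objective, direct search methods such as MADS~\cite{AD06} treat relaxable constraints by a filter~\cite{AD04,DPC04}, a progressive barrier~\cite{AD09,ADSPB} or a penalty~\cite{PIP}. The guarantees in these works are of first order. Abramson and Audet~\cite{AA06} obtain second-order conditions for MADS, stated in terms of the second derivatives of the objective. Gratton, Royer and Vicente~\cite{GRV16} reach second-order points of unconstrained problems by estimating the Hessian. Audet, Bouchet and Bourdin~\cite{ABB24} reach local minimizers, even of discontinuous functions, by adding a covering step whose trial points become dense in a ball of fixed radius.

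With several objectives, DMS~\cite{CMVV11}, DFMO~\cite{LLR16} and DMulti-MADS~\cite{BLS21} improve a list of nondominated points. Bigeon, Le Digabel and Salomon~\cite{BLS22} equip DMulti-MADS with a two-phase extreme barrier (TEB) and a progressive barrier (PB). Their main result~\cite[Theorem~5.4]{BLS22} states that a feasible refined point is Pareto-Clarke critical if $f$ is Lipschitz near it, its hypertangent cone is nonempty, and its refining directions are dense in the Clarke tangent cone. Later variants of DMS have guarantees of the same type~\cite{SC24,CPS26}. For smooth unconstrained problems, criticality has since been extended to all points of the list, with derivatives~\cite{LMP24} and without~\cite{LL25}. To the author's knowledge, no existing analysis of these multiobjective methods excludes saddle points.

The abstract of~\cite{BLS22} mentions local Pareto optimal points, but the theorems give criticality, and the difference is real. At a saddle point of $MOP$, the feasible dominating points may form a cusp that contains no mesh point of any frame around the saddle. Every poll there fails, however many directions it uses. A proof of local optimality must therefore use the other points of the list.

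This paper gives such a proof for a variant of the progressive barrier, called the \emph{wide barrier} (WB). The variant keeps the result~\cite[Theorem~5.4]{BLS22} for Lipschitz data. For $C^2$ data with linearly independent active constraints, it also has the following properties.
\begin{itemize}
\item Every feasible refined point is critical, with no hypothesis on its refining directions (Theorem~\ref{thm:first}).
\item Every regular vector of the limit front is supported by a feasible refined point that is a \emph{strict local Pareto optimum}. Near that vector, the limit front is exactly a local Pareto front (Theorem~\ref{thm:main}).
\item For almost every linear perturbation of a smooth problem, and for every run that finds a feasible point, the limit front is generated by such optima (Theorem~\ref{thm:generic}).
\end{itemize}
Regularity is a nondegeneracy condition that does not distinguish minimizers from saddle points. No trial point needs to lie outside the current frame, and no second derivative is estimated. When $\J=\emptyset$, the algorithm is an instance of the original DMulti-MADS.

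Section~\ref{sec:pareto} gives the optimality conditions. Section~\ref{sec:algo} recalls DMulti-MADS, and Section~\ref{sec:constraints} defines the wide barrier. Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:example} compares the three barriers on an example and tests the hypotheses.

\section{Pareto dominance and second-order conditions}\label{sec:pareto}

Vector inequalities are componentwise, $\one$ is the vector of ones, and $r_+=\max\{r,0\}$. The bounds that define $\X$ are written $c_j(x)\le0$ for $j\in\B$, where $c_j$ is affine with gradient $\pm e_i$. For $x\in\Omega$, let $\A(x)=\{j\in\J\cup\B:c_j(x)=0\}$.

\begin{definition}
A point $x^1\in\Omega$ \emph{dominates} $x^2\in\Omega$ if $f(x^1)\le f(x^2)$ and $f(x^1)\ne f(x^2)$. A point $\hat x\in\Omega$ is a \emph{strict local Pareto optimum} if it has a neighbourhood in which no other $x\in\Omega$ satisfies $f(x)\le f(\hat x)$.
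\end{definition}

In the rest of this section the data are $C^2$. For $p\in\R^m$, put $g_p(x)=\max_i(f_i(x)-p_i)$. Minimizing $g_p$ over $\Omega$ is the Pascoletti--Serafini problem~\cite{PS84}
\[
(P_p):\quad \min_{x,t}\ t\quad\text{subject to}\quad f_i(x)-t\le p_i\ \ (1\le i\le m),\qquad c_j(x)\le0\ \ (j\in\J\cup\B).
\]
It is used only in the analysis. Let $(x,t)$ be feasible for $(P_p)$, with active sets $S=\{i:f_i(x)-t=p_i\}$ and $\A=\A(x)$. For these two sets, define
\[
\Theta(x,t,\lambda,\mu)=\Big(\sum_{i\in S}\lambda_i\nabla f_i(x)+\sum_{j\in\A}\mu_j\nabla c_j(x),\ \ 1-\sum_{i\in S}\lambda_i,\ \ f_S(x)-t\one,\ \ c_\A(x)\Big).
\]
The pair $(x,t)$ is a \emph{KKT point} of $(P_p)$ if $\Theta(x,t,\lambda,\mu)=(0,0,p_S,0)$ for some multipliers $\lambda\in\R^S_+$ and $\mu\in\R^\A_+$. Multipliers are extended by zero to the other indices. At a KKT point, let
\begin{gather*}
H=\sum_{i\in S}\lambda_i\nabla^2f_i(x)+\sum_{j\in\A}\mu_j\nabla^2c_j(x),\\
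T=\{d\in\R^n:\nabla f_i(x)^\top d=0\ (i\in S),\ \nabla c_j(x)^\top d=0\ (j\in\A)\}.
\end{gather*}

\begin{definition}
A KKT point is \emph{nondegenerate} if
\begin{enumerate}
\item[(N1)] the vectors $(\nabla f_i(x),-1)$, $i\in S$, and $(\nabla c_j(x),0)$, $j\in\A$, are linearly independent;
\item[(N2)] $\lambda_i>0$ for $i\in S$ and $\mu_j>0$ for $j\in\A$;
\item[(N3)] the restriction to $T$ of the quadratic form $H$ is nonsingular.
\end{enumerate}
\end{definition}

By the KKT equations, the orthogonal complement of the vectors in (N1) is $T\times\{0\}$. The Jacobian of $\Theta$ is the bordered Hessian of $(P_p)$, so it is nonsingular exactly when (N1) and (N3) hold. Condition (N1) makes the multipliers unique. If (N2) holds and $H$ is positive definite on $T$, then $(x,t)$ is a strict local minimizer of $(P_p)$. This is the classical second-order sufficient condition~\cite[Chapter~3]{Ber99}.

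\begin{definition}
A point $x$ \emph{supports} $y\in\R^m$ if $(x,0)$ is a KKT point of $(P_y)$. The vector $y$ is \emph{regular} if no point supports it, or if exactly one does and the corresponding KKT point is nondegenerate. Otherwise $y$ is \emph{singular}.
\end{definition}

Thus $(x,t)$ is a KKT point of $(P_p)$ if and only if $x$ supports $p+t\one$. A point that supports $y$ satisfies $f(x)\le y$ and is Pareto-Clarke critical. Regularity says nothing about the sign of $H$.

\section{The DMulti-MADS algorithm}\label{sec:algo}

This section recalls the method of~\cite{BLS21,BLS22}. In their notation, the parameters used here are $\Delta^0=1$, $\tau=1/2$, $D=[I_n\ {-I_n}]$ and $w^+=0$.

Let $V^k\subset\X$ be the set of points evaluated before iteration $k$, with $V^0$ finite and nonempty. The set $F^k$ of \emph{feasible incumbents} consists of the points of $V^k\cap\Omega$ that no other point of $V^k\cap\Omega$ dominates. The algorithm keeps a list $L^k$ of points, each with its own frame size, initially $1$. Without relaxable constraints, $L^k=F^k$. Iteration $k$ has four steps.
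\begin{enumerate}
\item \textbf{Selection.} Choose a center $x^k\in L^k$ whose frame size $\Delta^k$ is the largest in the list. Set $\delta^k=\min\{\Delta^k,(\Delta^k)^2\}$.
\item \textbf{Search} (optional). Evaluate finitely many points of $\X$ on the mesh $V^k+\delta^k\mathbb{Z}^n$.
\item \textbf{Poll.} Choose a positive spanning set of steps $s\in\delta^k\mathbb{Z}^n$ with $\|s\|_\infty\le\Delta^k$. Evaluate the points $x^k+s$ that lie in $\X$.
\item \textbf{Update.} If no trial point dominates $x^k$, the iteration is \emph{unsuccessful} and the frame size of $x^k$ is halved. Form $L^{k+1}$. Each new member gets the frame size $\Delta^k$ or $2\Delta^k$. The other frame sizes do not change.
\end{enumerate}
The evaluations may stop as soon as a trial point dominates $x^k$. The analysis does not depend on how ties are broken in Step 1, or on which new members get $2\Delta^k$.

\section{Handling of constraints with a wide barrier}\label{sec:constraints}

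\subsection{The constraint violation function}

As in~\cite{AD09,BLS22}, infeasibility on $\X$ is measured by $h(x)=\sum_{j\in\J}c_j(x)_+^2$. Infeasible points are compared by applying dominance to the vector $(f,h)$. They are never compared with feasible points. Let $U^k$ be the set of nondominated infeasible points of $V^k$.

Once a feasible point is known, TEB ignores $U^k$. PB uses those points of $U^k$ below a threshold $h^k_{\max}$ that are also nondominated for $f$ alone. It lowers the threshold when it meets a smaller violation.

\subsection{The wide barrier (WB)}

Fix a nondecreasing function $\beta:(0,1]\to(0,\infty)$ such that
\begin{equation}\label{eq:beta}
\beta(\Delta)\to0\quad\text{and}\quad \beta(\Delta)/\Delta^2\to\infty\qquad\text{as }\Delta\to0,
\end{equation}
for instance $\beta(\Delta)=\Delta$. DMulti-MADS-WB is the algorithm of Section~\ref{sec:algo} with
\[
L^k=F^k\cup\{x\in U^k:h(x)\le h^k_{\max}\},\qquad
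h^k_{\max}=\min_{x\in V^k}h(x)+\beta\big(\min\{1,\Delta^0,\ldots,\Delta^{k-1}\}\big),
\]
and with the poll of Section~\ref{sec:poll}. The list is never empty. The threshold is nonincreasing, so only newly evaluated points enter the list.

Condition~\eqref{eq:beta} means that the accepted layer around $\Omega$ shrinks to zero while becoming many frames wide. Keeping all the points that are nondominated for $(f,h)$ is the filter idea~\cite{AD04}. Silva and Cust\'odio~\cite{SC24} use it in DMS with a fixed threshold.

\subsection{The poll directions}\label{sec:poll}

Write $\Delta_\ell=2^{-\ell}$. Fix unit vectors $u_0,u_1,\ldots$ such that every unit vector is an accumulation point of this sequence. For $\|d\|_\infty\le1$, let $s(d)$ be the vector $\Delta_\ell d$ with each coordinate rounded toward zero to a multiple of $\Delta_\ell^2$. Then $s(d)=\Delta_\ell d+O(\Delta_\ell^2)$, and the zero coordinates of $d$ are preserved.

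Consider a center $x$ with frame size $\Delta_\ell\le1$, at most half the shortest edge of $\X$. Let
\[
W=\{j\in\J\cup\B:c_j(x)\ge-\sqrt{\Delta_\ell}\}.
\]
The poll must contain the following steps, of which there are at most $2n+2^m+2$.
\begin{enumerate}
\item[(a)] The steps $\pm\Delta_\ell e_i$. For each $i$, at least one of the two stays in $\X$. They give finite-difference gradients $\tn f_i$ and $\tn c_j$, central when possible and one-sided otherwise.
\item[(b)] For each $S\subseteq\{1,\ldots,m\}$, the step $s(d_S)$. Here $d_S$ minimizes, over $\|d\|_\infty\le1$, the largest of the numbers $\tn f_i^\top d$, $i\in S$, and $\tn c_j^\top d$, $j\in W$. If $S$ and $W$ are both empty, $d_S=0$.
\item[(c)] The steps $\pm s(\Pi u_\ell)$, where $\Pi$ is the orthogonal projector onto $\{d:\tn c_j^\top d=0,\ j\in W\}$.
\end{enumerate}
For $C^2$ data the estimates in (a) have error $O(\Delta_\ell)$, and they are exact for the bounds. The directions (b) are finite-difference forms of the common and partial descent directions of~\cite{FS00,LMP24}. Estimated constraint gradients shape the frames in~\cite{DPC04}. The device of attaching one direction to each frame size comes from~\cite{AD06}.

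\begin{remark}
At an unsuccessful iteration with a feasible center, no feasible poll point dominates the center. This is the only property of the algorithm used to prove~\cite[Theorems~5.3 and~5.4]{BLS22}, so these theorems remain true for WB.
\end{remark}

\section{Convergence analysis}\label{sec:analysis}

The following assumptions are in force throughout this section, except that Theorem~\ref{thm:generic} derives the second one.

\begin{assumption}\label{as:smooth}
The functions $f_i$ and $c_j$ are $C^2$ on $\R^n$.
\end{assumption}

\begin{assumption}\label{as:licq}
At each $x\in\Omega$, the gradients $\nabla c_j(x)$, $j\in\A(x)$, are linearly independent.
\end{assumption}

\begin{definition}
A \emph{refined point} is the limit of the centers of a sequence of unsuccessful iterations whose frame sizes tend to zero. It is a \emph{feasible refined point} if these centers are feasible.
\end{definition}

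The analysis proceeds in three stages.
\begin{enumerate}
\item Find iterations at which the whole list has been polled with the same frame size.
\item At these iterations, pick the member of the list that minimizes a quadratic penalty function for $(P_y)$. Show that its poll points do not lower this function.
\item Deduce from the two opposite steps (c) that $H$ has no negative curvature on $T$.
\end{enumerate}
The lists of the first stage resemble the Pareto local optimum sets of combinatorial optimization~\cite{PSS07}. The last stage adapts the penalty proof of the second-order necessary conditions~\cite[Chapter~3]{Ber99}. Four lemmas are needed.

\begin{lemma}\label{lem:stable}
Let $y$ be regular. There is $\epsilon>0$ such that, for $\|p-y\|\le\epsilon$, problem $(P_p)$ has at most one KKT point with $|t|\le\epsilon$, and this point is nondegenerate. In particular, the regular vectors form an open set.
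\end{lemma}

\begin{proof}
Let $(x_q,t_q)$ be KKT points of $(P_{p_q})$, with $p_q\to y$ and $t_q\to0$. The multipliers $\lambda_q$ lie in the unit simplex. The $\mu_q$ are bounded, since otherwise normalizing them and passing to a limit would contradict Assumption~\ref{as:licq}. Each accumulation point of $(x_q,\lambda_q,\mu_q)$ consists of a point that supports $y$ and of its multipliers. These are unique, so the whole sequence converges.

By continuity and (N2), the active sets are eventually those of the limit, and (N2) holds. Near the limit, $\Theta$ is injective and has a nonsingular Jacobian. For large $q$, the KKT point is therefore nondegenerate and determined by $p_q$. This holds for all such sequences, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:level}
For each $\ell\in\mathbb{N}$, there is a first iteration $k_\ell$ with $\Delta^{k_\ell}<\Delta_\ell$. Write $V_\ell$, $F_\ell$, $L_\ell$ for $V^{k_\ell}$, $F^{k_\ell}$, $L^{k_\ell}$. Then $k_\ell\to\infty$, and:
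\begin{enumerate}
\item[(i)] Each $x\in L_\ell$ was the center of an unsuccessful iteration $k<k_\ell$ with $\Delta^k=\Delta_\ell$.
\item[(ii)] If $x\in V_\ell$ and $h(x)\le h^{k_\ell}_{\max}$, then some $x'\in L_\ell$ satisfies $f(x')\le f(x)$ and $h(x')\le h(x)$.
\item[(iii)] $h^{k_\ell}_{\max}=\min_{V_\ell}h+\beta(\Delta_\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\Delta^k\ge\Delta_\ell$ for all $k$. Then all trial points lie in the finite set $\X\cap(V^0+\Delta_\ell^2\mathbb{Z}^n)$. Only a new point can dominate a center. So, from some iteration on, no point enters the list and every iteration halves one of finitely many frame sizes. This is a contradiction, and $k_\ell$ exists. Since every $\Delta^k$ is positive, $k_\ell\to\infty$.

A point of $L_\ell$ entered the list with frame size at least $\Delta_\ell$, and its frame size is now smaller. It was therefore halved from the value $\Delta_\ell$, which gives (i). In particular, the smallest frame size used before $k_\ell$ is $\Delta_\ell$, which gives (iii). Item (ii) follows from the definitions of $F^k$ and $U^k$ and the finiteness of $V_\ell$.
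\end{proof}

From now on, the poll of a point of $L_\ell$ means the one given by (i). All of its points that lie in $\X$ belong to $V_\ell$.

\begin{lemma}\label{lem:descent}
Let $z\in\Omega$ and $S\subseteq\{1,\ldots,m\}$. Suppose that there are no $\lambda\in\R^S_+$ and $\mu\in\R_+^{\A(z)}$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\nabla f_i(z)+\sum_j\mu_j\nabla c_j(z)=0$. Then there are $\gamma>0$, an integer $\ell_0$ and a neighbourhood of $z$ with the following property. For every center $x$ in this neighbourhood with frame size $\Delta_\ell$, $\ell\ge\ell_0$, the poll point $x^+=x+s(d_S)$ lies in $\X$ and satisfies
\[
f_i(x^+)\le f_i(x)-\gamma\Delta_\ell\quad(i\in S),\qquad
\sqrt{h(x^+)}\le\big(\sqrt{h(x)}-\gamma\Delta_\ell\big)_+ .
\]
\end{lemma}

\begin{proof}
By the hypothesis and Assumption~\ref{as:licq}, the origin is not a convex combination of the vectors $\nabla f_i(z)$, $i\in S$, and $\nabla c_j(z)$, $j\in\A(z)$. So there are $\gamma>0$ and $d$ with $\|d\|_\infty\le1$ whose inner product with each of these vectors is at most $-3\gamma$.

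For $x$ near $z$ and large $\ell$, one has $W\subseteq\A(z)$. Comparing $d_S$ with $d$ shows that all the inner products in (b) are at most $-2\gamma$ at $d_S$. By Taylor's formula, each $f_i$ with $i\in S$ and each $c_j$ with $j\in W$ decreases by at least $\gamma\Delta_\ell$ from $x$ to $x^+$. For $j\notin W$, one has $c_j(x^+)\le-\sqrt{\Delta_\ell}+O(\Delta_\ell)<0$. Hence $x^+\in\X$.

Finally, suppose that $h(x^+)>0$. Summing over the constraints violated at $x^+$ gives
\[
h(x)\ge\sum_j\big(c_j(x^+)+\gamma\Delta_\ell\big)^2\ge\big(\sqrt{h(x^+)}+\gamma\Delta_\ell\big)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:restore}
There are $\eta,C>0$ such that the following holds for all large $\ell$. For each $x\in L_\ell$ with $h(x)\le\eta$, some $z\in F_\ell$ satisfies
\[
f(z)\le f(x)+C\big(\sqrt{h(x)}+\Delta_\ell\big)\one .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:descent} applies with $S=\emptyset$ at every point of $\Omega$. By compactness, the same $\gamma$ and $\ell_0$ work on a neighbourhood of $\Omega$, and this neighbourhood contains $\{x\in\X:h(x)\le\eta\}$ for some $\eta>0$.

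If $x\in L_\ell$ and $0<h(x)\le\eta$, then $x^+\in V_\ell$ and $h(x^+)<h(x)\le h^{k_\ell}_{\max}$. Replace $x$ by the point of $L_\ell$ that Lemma~\ref{lem:level}(ii) associates with $x^+$. This raises each $f_i$ by at most $O(\Delta_\ell)$. It either reaches $F_\ell$ or lowers $\sqrt h$ by at least $\gamma\Delta_\ell$. After at most $1+\sqrt{h(x)}/(\gamma\Delta_\ell)$ replacements, the point is in $F_\ell$.
\end{proof}

\subsection[Feasible case: results for f]{Feasible case: results for $f$}

Suppose that the algorithm evaluates a feasible point. The sets $f(F^k)+\R^m_+$ increase with $k$. Since $f(\X)$ is bounded, they converge in Hausdorff distance to
\[
\D=\cl\bigcup_k\big(f(F^k)+\R^m_+\big).
\]
The boundary $\bd\D$ is called the \emph{limit front}. It contains all the nondominated vectors of $\D$. Put
\[
v(p)=\lim_{k\to\infty}\min_{x\in F^k}g_p(x),
\]
where the sequence is nonincreasing. The function $v$ is Lipschitz and $v(p+t\one)=v(p)-t$. It follows that $\D=\{v\le0\}$ and $\bd\D=\{v=0\}$.

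\begin{theorem}\label{thm:first}
\begin{enumerate}
\item[(i)] Every feasible refined point $z$ supports $f(z)$, and $f(z)\in\bd\D$.
\item[(ii)] Let $y\in\bd\D$, and let $z_\ell$ minimize $g_y$ over $F_\ell$. Every accumulation point of $(z_\ell)$ is a feasible refined point that supports $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $z$ does not support $f(z)$, apply Lemma~\ref{lem:descent} with $S=\{1,\ldots,m\}$. The centers that converge to $z$ are eventually dominated by one of their poll points, although their iterations are unsuccessful. This is a contradiction.

By continuity, $v(f(z))\le0$. If $v(f(z))<0$, some evaluated feasible point is strictly better than $z$ in every objective. It would eventually dominate those centers, which is impossible.

(ii) An accumulation point $z$ is a feasible refined point by Lemma~\ref{lem:level}(i), and $g_y(z)=v(y)=0$. If $z$ does not support $y$, apply Lemma~\ref{lem:descent} with $S=\{i:f_i(z)=y_i\}$. Near $z$, the maximum that defines $g_y$ is attained in $S$. So for some $\ell$ the point $z_\ell^+\in V_\ell$ is feasible and $g_y(z_\ell^+)<g_y(z_\ell)$. But $z_\ell$ also minimizes $g_y$ over $V_\ell\cap\Omega$, a contradiction.
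\end{proof}

The main result can now be stated.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:licq} hold, and suppose that DMulti-MADS-WB evaluates a feasible point. Let $y\in\bd\D$ be regular. Then $y$ is supported by a feasible refined point $\hat x$, and:
\begin{enumerate}
\item[(i)] $H$ is positive definite on $T$ at $\hat x$, and $\hat x$ is a strict local Pareto optimum.
\item[(ii)] There are neighbourhoods $N_x$ of $\hat x$ and $N_y$ of $y$ such that
\[
\D\cap N_y=\big(f(\Omega\cap N_x)+\R^m_+\big)\cap N_y .
\]
\end{enumerate}
In particular, every feasible refined point whose image under $f$ is regular is a strict local Pareto optimum.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:first}(ii) provides $\hat x$, which is the only point that supports $y$. Let $S$, $\A$, $\lambda$, $\mu$ be its active sets and multipliers. Steps 1 to 3 show that $d^\top Hd\ge0$ for every unit vector $d\in T$.

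Fix such a $d$, and restrict $\ell$ to a subsequence along which $u_\ell\to d$. All estimates below are for large $\ell$ in this subsequence. Write $\Delta=\Delta_\ell$ and $\beta=\beta(\Delta_\ell)$. By Lemma~\ref{lem:level}(iii), the threshold equals $\beta$. Define
\[
\rho=(\Delta^2\beta)^{-1/4},\qquad \varepsilon=\|u_\ell-d\|+\frac1\rho+\rho\Delta,\qquad \sigma=\frac1\varepsilon .
\]
By~\eqref{eq:beta},
\begin{equation}\label{eq:scales}
\sigma\le\rho,\qquad\sigma\to\infty,\qquad\rho\Delta\to0,\qquad\rho^2\beta\to\infty .
\end{equation}
Let $(x_\ell,t_\ell)$ minimize over $L_\ell\times\R$ the function
\[
\Psi(x,t)=t+\frac\sigma2\sum_{i=1}^m\big(f_i(x)-y_i-t\big)_+^2+\frac\rho2\,h(x).
\]
A minimizer exists because $L_\ell$ is finite and $\Psi$ is coercive in $t$. Put
\[
\lambda_{\ell,i}=\sigma\big(f_i(x_\ell)-y_i-t_\ell\big)_+\quad(1\le i\le m),\qquad \mu_{\ell,j}=\rho\,c_j(x_\ell)_+\quad(j\in\J).
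\]
Optimality in $t$ gives $\sum_i\lambda_{\ell,i}=1$. Hence $t_\ell\le g_y(x_\ell)\le t_\ell+1/\sigma$.

\medskip\noindent\emph{Step 1: no poll point of $x_\ell$ lowers $\Psi$.}
Since $h(x_\ell)\le\beta\to0$, Lemma~\ref{lem:restore} gives $z\in F_\ell$ with $f(z)\le f(x_\ell)+r\one$, where $r=C(\sqrt{h(x_\ell)}+\Delta)\to0$. The inequality $\Psi(x_\ell,t_\ell)\le\Psi(z,t_\ell+r)$ yields $\rho h(x_\ell)\le2r$, that is,
\[
\big(\rho\sqrt{h(x_\ell)}\big)^2\le2C\rho\sqrt{h(x_\ell)}+2C\rho\Delta .
\]
Thus $\sqrt{h(x_\ell)}=O(1/\rho)$, and the $\mu_{\ell,j}$ are bounded.

The function $\sqrt h$ is Lipschitz on $\X$. So, by~\eqref{eq:scales}, each poll point $x_\ell+s\in\X$ has $\sqrt h=O(1/\rho+\Delta)=o(\sqrt\beta)$ and lies under the threshold. Since $\Psi$ is nondecreasing in the values of $f$ and $h$, Lemma~\ref{lem:level}(ii) gives
\begin{equation}\label{eq:key}
\Psi(x_\ell+s,t_\ell)\ge\Psi(x_\ell,t_\ell)\qquad\text{for every poll step $s$ with }x_\ell+s\in\X .
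\end{equation}

Moreover, $\Psi(x,g_y(x))=g_y(x)$ for $x\in F_\ell$, so $t_\ell\le\min_{F_\ell}g_y\to0$. In the other direction, $g_y(x_\ell)\ge g_y(z)-r\ge-r$. Therefore $t_\ell\to0$ and $g_y(x_\ell)\to0$.

\medskip\noindent\emph{Step 2: $x_\ell$ converges to $\hat x$, with an error bound.}
The gradient
\[
G=\nabla_x\Psi(x_\ell,t_\ell)=\sum_i\lambda_{\ell,i}\nabla f_i(x_\ell)+\sum_{j\in\J}\mu_{\ell,j}\nabla c_j(x_\ell)
\]
is bounded, and $\nabla_x\Psi(\cdot,t_\ell)$ is $O(\rho)$-Lipschitz on $\X$. Let $e$ be one of the vectors $\pm e_i$, and let $j\in\B$ be the bound with gradient $e$.
\begin{itemize}
\item If $x_\ell+\Delta e\in\X$, then~\eqref{eq:key} gives $G^\top e\ge-O(\rho\Delta)$. Put $\mu_{\ell,j}=0$.
\item Otherwise $-\Delta<c_j(x_\ell)\le0$ and $x_\ell-\Delta e\in\X$. Put $\mu_{\ell,j}=(-G^\top e)_+$. The first case, applied to $-e$, gives $G^\top e+\mu_{\ell,j}=(G^\top e)_+=O(\rho\Delta)$.
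\end{itemize}
All the multipliers are nonnegative and bounded, and
\begin{equation}\label{eq:akkt}
\sum_i\lambda_{\ell,i}\nabla f_i(x_\ell)+\sum_{j\in\J\cup\B}\mu_{\ell,j}\nabla c_j(x_\ell)=O(\rho\Delta).
\end{equation}
In addition,
\begin{equation}\label{eq:compl}
\lambda_{\ell,i}>0\ \Rightarrow\ f_i(x_\ell)-y_i-t_\ell=O(1/\sigma),\qquad
\mu_{\ell,j}>0\ \Rightarrow\ c_j(x_\ell)=O(1/\rho).
\end{equation}
Together with Step 1, these relations show that each accumulation point of $(x_\ell,\lambda_\ell,\mu_\ell)$ consists of a point that supports $y$ and of its multipliers. Hence $(x_\ell,t_\ell,\lambda_\ell,\mu_\ell)\to(\hat x,0,\lambda,\mu)$.

By (N2) and~\eqref{eq:compl}, the positive multipliers are eventually those indexed by $S$ and $\A$. Then~\eqref{eq:akkt} and~\eqref{eq:compl} say that
\[
\Theta(x_\ell,t_\ell,\lambda_\ell,\mu_\ell)-\Theta(\hat x,0,\lambda,\mu)=O(1/\sigma+\rho\Delta).
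\]
The map $\Theta$ has a $C^1$ local inverse, so
\begin{equation}\label{eq:error}
\|x_\ell-\hat x\|=O(1/\sigma+\rho\Delta).
\end{equation}
With the present choice of $\sigma$, this is $O(\varepsilon)$.

\medskip\noindent\emph{Step 3: curvature along $d$.}
For $j\in\A$ one has $\mu_{\ell,j}>0$, and so $c_j(x_\ell)>-\Delta$. The other constraints stay away from zero. Hence $W=\A$ in the poll of $x_\ell$.

The projector onto the kernel of a matrix of full row rank depends smoothly on that matrix. By Assumption~\ref{as:licq} and~\eqref{eq:error}, it follows that $\Pi u_\ell=d+O(\varepsilon)$. Write the steps (c) as $\pm\Delta w$, so that
\[
w=\Pi u_\ell+O(\Delta)=d+O(\varepsilon).
\]
The coordinates of $w$ that correspond to bounds active at $\hat x$ are zero. Thus $x_\ell\pm\Delta w\in\X$. Uniformly for $\xi$ on the segment between these two points,
\begin{align*}
\nabla f_i(\xi)^\top w&=O(\varepsilon), & \sigma\big(f_i(\xi)-y_i-t_\ell\big)&=\lambda_{\ell,i}+O(\sigma\Delta)\to\lambda_i>0 &&(i\in S),\\
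\nabla c_j(\xi)^\top w&=O(\Delta), & \rho\,c_j(\xi)&=\mu_{\ell,j}+O(\rho\Delta)\to\mu_j>0 &&(j\in\A\cap\J).
\end{align*}
The first estimate on the left uses $d\in T$, and the second uses $\tn c_j^\top\Pi u_\ell=0$. The other squared terms of $\Psi$ vanish on the segment. Therefore $q(\theta)=\Psi(x_\ell+\theta w,t_\ell)$ is $C^2$ on $[-\Delta,\Delta]$. With $\xi=x_\ell+\theta w$,
\begin{align*}
q''(\theta)={}&\sum_{i\in S}\Big[\sigma\big(f_i(\xi)-y_i-t_\ell\big)\,w^\top\nabla^2f_i(\xi)w+\sigma\big(\nabla f_i(\xi)^\top w\big)^2\Big]\\
&+\sum_{j\in\A\cap\J}\Big[\rho\,c_j(\xi)\,w^\top\nabla^2c_j(\xi)w+\rho\big(\nabla c_j(\xi)^\top w\big)^2\Big]\\
={}&d^\top Hd+o(1)+O(\sigma\varepsilon^2)+O(\rho\Delta^2)=d^\top Hd+o(1).
\end{align*}
The bounds do not appear because their Hessians vanish. By~\eqref{eq:key}, $q(\Delta)+q(-\Delta)-2q(0)\ge0$, so $q''(\theta)\ge0$ for some $\theta$. In the limit, $d^\top Hd\ge0$.

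\medskip\noindent\emph{Step 4: conclusions.}
By (N3), $H$ is positive definite on $T$. So $(\hat x,0)$ is a strict local minimizer of $(P_y)$. There is then a closed ball $N_x$ centered at $\hat x$ such that $g_y(x)>0$ for all $x\in\Omega\cap N_x$ other than $\hat x$. Since $f(\hat x)\le y$, none of these points satisfies $f(x)\le f(\hat x)$. This proves (i).

Let $\tilde v(p)$ be the minimum of $g_p$ over $\Omega\cap N_x$. As $p\to y$, this value tends to $0$ and the minimizers tend to $\hat x$. For $p$ near $y$ they are interior to $N_x$, so they give local minimizers of $(P_p)$. These are KKT points, because Assumption~\ref{as:licq} forces the multiplier of the objective $t$ in the Fritz John conditions to be nonzero. By Theorem~\ref{thm:first}(ii), applied to $p+v(p)\one$, problem $(P_p)$ also has a KKT point with $t=v(p)$, and $v(p)\to0$. Lemma~\ref{lem:stable} gives $v(p)=\tilde v(p)$ for $p$ near $y$. This proves (ii), since $\D=\{v\le0\}$ and $f(\Omega\cap N_x)+\R^m_+=\{\tilde v\le0\}$.

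The last assertion follows from (i) and Theorem~\ref{thm:first}(i).
\end{proof}

\begin{remark}
Steps 1 and 2 hold for any $\sigma$ and $\rho$ that satisfy~\eqref{eq:scales}, with no restriction on $\ell$. If $\beta(\Delta)/\Delta\to\infty$, one can take $\sigma=\rho=\Delta_\ell^{-1/2}$. Then~\eqref{eq:error} and Lemma~\ref{lem:restore} give $0\le\min_{F_\ell}g_y=O(\sqrt{\Delta_\ell})$ at each regular $y\in\bd\D$.
\end{remark}

\begin{remark}
When $\J=\emptyset$, the existence of $\hat x$ and items (i) and (ii) do not need the steps (b). Indeed, Lemma~\ref{lem:restore} is then trivial and $x_\ell\in F_\ell$. For every $y\in\bd\D$, relations~\eqref{eq:akkt} and~\eqref{eq:compl} produce a feasible refined point that supports $y$, and this replaces Theorem~\ref{thm:first}(ii). The algorithm is then the original DMulti-MADS, with $2n+2$ poll directions that do not depend on function values.
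\end{remark}

It remains to show that singular vectors are rare. For $a\in\R^n$ and $b\in\R^{\J\cup\B}$, let $MOP(a,b)$ have the objectives $f_i(x)+a^\top x$ and the constraints $c_j(x)\le b_j$. Only vectors $b$ for which the box keeps a nonempty interior are considered.

The argument follows Spingarn and Rockafellar~\cite{SR79}, with one more step to separate critical values. It uses Sard's theorem~\cite{Sar42}: the critical values of a $C^r$ map from $\R^n$ to $\R^{n'}$ form a null set when $r>\max\{0,n-n'\}$.

\begin{theorem}\label{thm:generic}
Let $f$ be $C^2$ and let the $c_j$ be $C^{\max\{2,n\}}$. For almost every $(a,b)$, problem $MOP(a,b)$ satisfies Assumption~\ref{as:licq}, and the following holds for every run of DMulti-MADS-WB on it that evaluates a feasible point.
\begin{enumerate}
\item[(i)] The singular vectors of $\bd\D$ form a closed, nowhere dense subset of $\bd\D$ with zero $(m-1)$-dimensional Hausdorff measure. This subset is empty if $m=1$.
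\item[(ii)] $\D=\cl(Y^\star)+\R^m_+$, where $Y^\star$ is the set of objective vectors of the feasible refined points that are strict local Pareto optima.
\end{enumerate}
\end{theorem}

\begin{proof}
Sard's theorem, applied to each map $c_\A$ with $\emptyset\ne\A\subseteq\J\cup\B$, gives Assumption~\ref{as:licq} for almost every $b$.

Consider $(P_p)$ for $MOP(a,b)$, and substitute $t=t'+a^\top x$. A KKT point with active sets $S$ and $\A$ solves
\[
\Phi(x,t',\lambda,\mu):=\Big(-\sum_{i\in S}\lambda_i\nabla f_i(x)-\sum_{j\in\A}\mu_j\nabla c_j(x),\ \ f_S(x)-t'\one,\ \ c_\A(x)\Big)=(a,p_S,b_\A),
\]
where $\lambda$ ranges over the hyperplane $\sum_i\lambda_i=1$. The map $\Phi$ is $C^1$ between spaces of the same dimension $n+|S|+|\A|$. Its critical values form a null set. The images of the null sets $\{\lambda_i=0\}$ and $\{\mu_j=0\}$ are also null. At a solution, the Jacobian of $\Phi$ is nonsingular exactly when that of the map $\Theta$ of the perturbed problem is. There are finitely many pairs $(S,\A)$. So, for almost every $\pi=(a,b,p)$, all KKT points are nondegenerate.

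For each $(S,\A)$, cover the set where the Jacobian of $\Phi$ is nonsingular by countably many open sets on which $\Phi$ is a diffeomorphism. Each of them defines a $C^1$ branch $\pi\mapsto(x(\pi),t(\pi))$ on an open set of parameters. Vary $a$ along a branch, with $b$ and $p$ fixed. Then $\nabla f_i^\top dx=dt'$ for $i\in S$ and $\nabla c_j^\top dx=0$ for $j\in\A$. Hence $a^\top dx=-dt'$, and so $\nabla_a t=x$.

For two branches, the set where $t_1=t_2$ and $x_1\ne x_2$ is therefore a $C^1$ hypersurface, and is null. So, for almost every $\pi$, distinct KKT points also have distinct values of $t$. Every vector of the line $p+\R\one$ is then regular.

By Fubini's theorem, for almost every $(a,b)$ this holds for almost every $p\in\R^m$, hence for almost every $p$ in the hyperplane $\one^\perp$. The map $p\mapsto p+v(p)\one$ is a bi-Lipschitz bijection from $\one^\perp$ onto $\bd\D$. Together with Lemma~\ref{lem:stable}, this proves (i).

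By Theorem~\ref{thm:main}, the closed set $\cl(Y^\star)+\R^m_+$ contains the regular vectors of $\bd\D$. By (i), it contains $\bd\D$. It therefore contains $\D=\bd\D+\R_+\one$. The reverse inclusion follows from $Y^\star\subseteq\D$.
\end{proof}

\subsection[Infeasible case: results for h]{Infeasible case: results for $h$}

Stationarity for $h$ carries no information at a point where $h$ vanishes. For WB, this situation does not arise in a run that stays infeasible.

\begin{theorem}
Suppose that DMulti-MADS-WB never evaluates a feasible point, and let $x_\ell$ minimize $h$ over $L_\ell$. Every accumulation point $\hat x$ of $(x_\ell)$ is a refined point with $h(\hat x)>0$ and $\nabla h(\hat x)^\top(x-\hat x)\ge0$ for all $x\in\X$.
\end{theorem}

\begin{proof}
The point $\hat x$ is refined by Lemma~\ref{lem:level}(i). Since $F_\ell$ is empty, Lemma~\ref{lem:restore} gives $h(x_\ell)>\eta$ for large $\ell$, so $h(\hat x)>0$.

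Let $e=\pm e_i$ be a feasible direction of $\X$ at $\hat x$. Along the subsequence, $x_\ell+\Delta_\ell e$ eventually belongs to $V_\ell$. The point $x_\ell$ minimizes $h$ over $V_\ell$, and $h$ is $C^1$, so $\nabla h(\hat x)^\top e\ge0$. These directions generate the tangent cone of the box at $\hat x$.
\end{proof}

\section{Comparing the barriers on an example}\label{sec:example}

Let $\X=[-2,3]\times[-3,3]$, and define
\[
\phi(x)=x_2+x_1^2/8,\qquad \psi(x)=-x_2-x_1^2/4 .
\]
Both functions are negative on the cusp $-x_1^2/4<x_2<-x_1^2/8$, which has the origin in its closure. Consider a poll around the origin with frame size $\Delta\le1$ and mesh size $\delta=\Delta^2$. Each poll point $x\ne0$ has $x_1^2\le\delta$ and $x_2\in\delta\mathbb{Z}$. Hence
\begin{equation}\label{eq:cusp}
\text{either}\quad x_2\ge0\ \text{ and }\ \phi(x)>0,\qquad\text{or}\quad x_2\le-\delta\ \text{ and }\ \psi(x)\ge\tfrac34\delta .
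\end{equation}

\subsection{The extreme, progressive and wide barriers}

Take $m=1$, $f=\phi$, $c_1=\psi$ and $c_2(x)=(x_2-2)/8$. Start from $V^0=\{(0,0),(0,3)\}$, and let the search propose the single point $(0,2+\delta^k)$ whenever it lies in $\X$.

Assumptions~\ref{as:smooth} and~\ref{as:licq} hold. The KKT points are $(0,0)$, $(-2,-1)$ and $(3,-9/4)$, with values $0$, $-1/2$ and $-9/8$. They are nondegenerate, so every $y\in\R$ is regular. The origin is not a local minimizer. By Theorem~\ref{thm:main}, the best feasible value found by WB tends to $-1/2$ or to $-9/8$.

In contrast, \emph{TEB and PB keep the origin as their only feasible incumbent, for every choice of poll steps in the frame.} For TEB this follows from~\eqref{eq:cusp}, since the search points are infeasible.

For PB, three rules of~\cite[Section~4.3]{BLS22} are used.
\begin{itemize}
\item The infeasible center $x^k_I$ is polled with the frame size of the feasible center.
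\item When $m=1$, the new threshold is at most $h(x_I^k)$.
\item At an unsuccessful iteration, no trial point satisfies $0<h<h(x^k_I)$.
\end{itemize}
Argue by induction on $k$. The search point has $\sqrt h=\delta^k/8$, and $\delta^k$ changes only at unsuccessful iterations, where it is divided by $4$. Since $x_I^0=(0,3)$, the last two rules give $\sqrt{h^k_{\max}}\le\delta^k/2$ for $k\ge1$. By~\eqref{eq:cusp}, all infeasible points generated around the origin are above this threshold. The infeasible centers thus satisfy $x_2>2$. Their poll points have $x_2>1$, so they satisfy $c_1<0$ and $f>1$. The origin is never dominated.

\subsection{The role of the hypotheses}

Each case below starts from $V^0=\{(0,0)\}$ and uses no search.

\emph{The condition $\beta(\Delta)/\Delta^2\to\infty$ is sharp.} Let $\beta(\Delta)=K\Delta^2$ for any constant $K$. In the problem above, replace $c_1$ by $\sqrt{K+1}\,\psi$, and use only the steps (a)--(c). Central differences are exact at the origin, so all the steps (b) and (c) have $s_2\ge0$. The only infeasible poll point is $(0,-\Delta)$, and it is above the threshold. The list remains $\{(0,0)\}$.

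\emph{Lipschitz continuity is not enough.} Take $\J=\emptyset$ and $f=\max\{\phi,\psi\}$. By~\eqref{eq:cusp}, every poll point has $f>0$. The list remains $\{(0,0)\}$, although $f<0$ on the cusp.

\emph{Singular vectors must be excluded.} Take $\J=\emptyset$ and $f=-\phi\psi$, a form of Peano's polynomial. Again $f>0$ at every poll point and $f<0$ on the cusp.

\emph{The escape is due to the list.} Take $\J=\emptyset$ and $f=(\phi,\psi)$. The vector $y=(0,0)$ is regular and is supported by the origin, which is not locally optimal. By Theorem~\ref{thm:main}, $y$ lies in the interior of $\D$, so DMulti-MADS eventually dominates the origin. By~\eqref{eq:cusp}, no poll around the origin does so.

\section{Discussion}

The analysis of~\cite{BLS22} gives the same first-order guarantee to TEB and PB. This paper shows that infeasible points can provide more. When the barrier stays many frames away from $\Omega$ and the whole list is polled, the algorithm acts as a direct search on a family of penalty functions that it never computes. For generic smooth problems, its limit front is then generated by strict local Pareto optima.

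The results are asymptotic and require smooth data. A singular vector of the limit front is only shown to be supported by a critical point and, generically, to be a limit of regular ones. The list of WB can be much larger than that of PB, and its cost has not been measured here. Evaluation bounds and a numerical comparison are left for future work.

\end{document}
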